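# A Square Law for the Positional Influence Density of Trained Causal Residual Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine where training takes the adjoint-energy influence density of Huan and Yuan. Consider a causal residual Transformer with bounded weights and small residual steps, reading $L$ tokens from a mixing source. Its influence density lies within $C|\nabla_eR|^2+L^{-1+o(1)}$, in total variation, of the normalized square of the positional loss weights. Here $\nabla_eR$ is the gradient of the risk in the embedding table. The bound is uniform in depth, and both exponents are optimal. Ordinary teacher-forced gradient flow therefore flattens the density without a regularizer, even if it ends at a poor stationary point.

For a mixture of sources, the excess influence energy is comparable to the second moment of the per-sequence embedding gradient. If token frequencies determine the token–label statistics, the square law also holds with generic frozen embeddings, once no first-layer head can reduce the risk to first order. For general mixtures it fails: every strictly positive polynomial of degree at most $2M$ in log-position is, up to normalization, the profile of an $M$-layer global minimizer of the long-context risk.

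**Keywords:** positional influence density; Lost-in-the-Middle; gradient flow; causal attention; long-context limit.

**MSC 2020:** 68T07; 60K35; 37N40.

## 1. Introduction

Language models often use the two ends of a prompt better than its middle [11]. Huan and Yuan [10] study this imbalance through the *influence density*, the normalized expected squared gradient of the loss at each input position. They derive an exact but unclosed equation for its evolution during training, give sufficient conditions for a U-shape, and propose regularizers to flatten it. We ask about the end of that evolution:

> Where does the influence density go under unregularized training, and which positional profiles can survive?

For bounded networks on long contexts, the answer depends on the data. On a single mixing source, the trained density forgets the causal mask, the positional biases and the initialization, and retains only the loss weights. On a mixture of sources, a nontrivial profile can survive, but only through systematic prediction errors on individual sources.

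### 1.1 Relation to prior work and novelty

**Position bias at prescribed weights.** Attention rollout is analyzed in [9, 13]. Chowdhury [6] derives powers of log-position from Cesàro averaging at initialization, and observes that the Jacobian profile remains U-shaped after training. Duerinckx, Geshkovski and Rossi [7] prove a U-shaped retrieval profile for a fixed interaction on the circle with independent tokens. Experiments in [12, 13] show that the training task affects position bias. None of these works determines the profile at stationary points of training.

**Long-context limits.** Chen, Lin, Liu and Rigollet [4] prove forward and backward deviation bounds of order $L^{-1/2}$ for unmasked attention on independent tokens. We write attention in their form, as a function of an average. Our single-token perturbation estimate, with its factor $e^{C\sqrt{\log L}}$, follows the idea of [7]. We handle dependence by the martingale coupling method of [3].

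**Backpropagated signals.** Chen, Lin and Yao [5] bound the value gradient of one head by splitting its upstream gradient into an assumed mean and noise. We derive such a splitting for the whole network and show that training controls the mean. That near-identity layers cannot annihilate a gradient is a known principle [2]. Barboni, de Hoop, Furuya and Peyré [1] study linear independence of attention features for finitely many contexts. Lemma 3.3 is a counterpart for arbitrarily many contexts sharing one vocabulary.

**Novelty statement.** To our knowledge, the square law and the classification of surviving profiles are new. The square law covers trained multi-head attention, feed-forward blocks and layer normalization, with dependent tokens. It needs none of the channel-correlation hypotheses of [10].

### 1.2 Mathematical viewpoint

The argument has three steps.

1. Given the current token, the terminal adjoint splits into a centered part and a conditional mean.
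2. Attention averages away the centered part, which therefore stays at its own position. Only the conditional mean travels through the causal cone.
3. The positional average of the transported mean is the embedding gradient. This average is an invertible function of the terminal mean, so a small gradient forces the whole transported field to be small.

### 1.3 Contributions

Write $m$ for the influence density, $w$ for the loss weights, and $m^w$ for $w^2$ normalized to have mean one.

**Theorem 1.1 (Core conclusions).** *Under Assumptions 2.1 and 2.2, and the small-step condition (2.3) in parts 1–3, the following hold.*

1. *Up to $L^{-1+o(1)}$, the influence energy in excess of the square law is comparable to the expected squared per-sequence embedding gradient (Proposition 3.1).*
2. *For a single source, $\|m-m^w\|_1\le C|\nabla_eR|^2+L^{-1+o(1)}$. Along gradient flow, the average of the left side up to time $S$ is at most $CR(\vartheta_0)/S+L^{-1+o(1)}$ (Theorem 3.2).*
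3. *For identifiable mixtures and generic frozen embeddings, gradients of first-layer heads control $\|m-m^w\|_1$ (Theorem 3.4).*
4. *With uniform loss weights and no positional bias, an $M$-layer profile converges to a nonnegative polynomial of degree at most $2M$ in log-position. Every strictly positive one occurs, up to scale, at a global minimizer of the long-context risk for a mixture of two Markov chains (Theorem 4.1).*

**Organization of the paper.** Section 2 states the model and its long-context limit. Section 3 proves the square law and applies it to loss reweighting. Section 4 gives the classification and the sharpness examples, and Section 5 discusses scope. The limit theorem is proved in Appendix A.

## 2. Causal Residual Transformers on Long Token Sequences

### 2.1 Notation convention

Let $L\ge3$. For a sequence $v$, put $\langle v\rangle=L^{-1}\sum_{i=1}^Lv_i$ and $\|v\|_1=\langle|v|\rangle$, where $|\cdot|$ is the Euclidean or Frobenius norm. The Hardy matrix is $(\mathsf Hv)_i=i^{-1}\sum_{l\le i}v_l$. Its norm on $\ell^2$ is at most $2$ [8, Theorem 326].

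The data are pairs $\xi_i=(a_i,y_i)\in\mathcal A\times\mathcal Y$, where both sets are finite with at least two elements. Next-token prediction is the case $y_i=a_{i+1}$. An embedding table $e$ gives the inputs $X_i^0=e(a_i)\in\mathbb R^d$.

As in [10], each of the $M$ layers consists of a causal multi-head softmax attention sublayer and a feed-forward sublayer. Both act on
$$\mathrm{LN}(x)=\gamma_{\rm LN}\odot\frac{x^\circ}{(|x^\circ|^2/d+\eta_{\rm LN})^{1/2}}+\beta_{\rm LN},\qquad \eta_{\rm LN}>0,$$
where $x^\circ$ is $x$ minus its coordinate mean. Number the sublayers $k=0,\dots,N-1$, with $N=2M$ and steps $h_k\ge0$.

We also allow an additive positional bias $\mathsf b^k_{il}$ in the scores, shared by the heads of a sublayer. Put $\omega^k_{il}=e^{\mathsf b^k_{il}}/\sum_{l'\le i}e^{\mathsf b^k_{il'}}$ for $l\le i$. The model of [10] has $\omega^k_{il}=1/i$. Every sublayer has the form
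$$X_i^{k+1}=X_i^k+h_k\Phi_k(U_i^k),\qquad U_i^k=\sum_{l\le i}\omega^k_{il}\,\phi_k(X_i^k,X_l^k).\tag{2.1}$$
For attention, $\phi_k$ lists each head's exponentiated score and its product with the value. The map $\Phi_k$ takes the quotients and applies the output matrix. For a feed-forward sublayer, $\phi_k$ depends only on its first argument and $\Phi_k$ is the identity.

Let $\ell(x,y)=-\log\operatorname{softmax}(W^\top x)_y$. For loss weights $w_i\ge0$ with $\langle w\rangle=1$, set
$$\mathcal L=\frac1L\sum_iw_i\,\ell(X_i^N,y_i),\qquad R=\mathbb E\mathcal L.$$
The adjoint, the influence density of [10], and the square profile are
$$P_j^k=L\nabla_{X_j^k}\mathcal L,\qquad I_j=\mathbb E|P_j^0|^2,\qquad m=\frac I{\langle I\rangle},\qquad m^w=\frac{w^2}{\langle w^2\rangle}.\tag{2.2}$$
We put $m=0$ if $I\equiv0$.

### 2.2 Weights and data

**Assumption 2.1 (Admissible weights).** The activation is $C^3$. The sublayer parameters, positional biases, readout $W$, loss weights and total step $\sum_kh_k$ are bounded by $C_0$. Some two columns of $W$ are at distance at least $1/C_0$. No bound is imposed on $e$.

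The map $\mathrm{LN}$ and its derivatives are globally bounded. Hence $\phi_k$ is bounded together with three derivatives, and the attention denominators stay away from zero. The same bounds hold for $\Phi_k$ after a smooth cutoff outside the convex hull of the range of $\phi_k$. Moreover, $\omega^k_{il}\le e^{2C_0}/i$.

Define
$$\Psi_k^r(x,x',U)=D\Phi_k(U)\,\partial_r\phi_k(x,x'),\qquad r=1,2,$$
and let $\kappa$ bound their operator norms over admissible weights. Section 3 uses the *small-step condition*
$$h_k\le\frac1{4\kappa}\qquad\text{for all }k.\tag{2.3}$$
In the scaling $h_k=O(1/M)$ of [10], it holds for all sufficiently deep networks.

**Assumption 2.2 (Mixture of mixing sources).** Each sequence has a random topic $z$. Given $z$, the process $(\xi_i)$ is stationary, with one-site law $\Pi^z\ge\pi_0>0$ and token marginal $\pi^z$. For any two values of $(\xi_1,\dots,\xi_n)$ of positive probability, the conditional futures admit a coupling that disagrees at each time $n+t$ with probability at most $\gamma_t$. Here $\gamma_0=1$ and $\tau=\sum_{t\ge0}\gamma_t<\infty$, and neither $\pi_0$ nor $(\gamma_t)$ depends on $z$ or $n$.

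The coupling condition holds for functions of a finite irreducible aperiodic Markov chain, so it covers higher-order and hidden Markov sources. A *single source* means that $z$ is constant.

Constants $C$ depend only on the widths, the alphabets, the activation, $\eta_{\rm LN}$, $C_0$, $\pi_0$ and $\tau$. In particular, they do not depend on $L$, $M$ or $e$. We write
$$\Lambda=e^{C\sqrt{\log L}},\qquad \varepsilon_L=\Lambda/L=L^{-1+o(1)},$$
and allow $C$ to change between occurrences.

### 2.3 The long-context limit

Fix a topic and drop it from $\Pi$ and $\pi$. The *token-level network* starts from $\bar X^0=e$ and evolves by
$$\bar X^{k+1}(a)=\bar X^k(a)+h_k\Phi_k(\bar U^k(a)),\qquad \bar U^k(a)=\sum_b\pi_b\,\phi_k(\bar X^k(a),\bar X^k(b)).\tag{2.4}$$
Its risk is $\bar R_z=\sum_{a,y}\Pi(a,y)\,\ell(\bar X^N(a),y)$, and we call $\mathbb E\bar R_z$ the *long-context risk*. Let $\Gamma^k$ be the Euclidean gradient of $\bar R_z$ with respect to the table $\bar X^k$. These objects do not involve $L$, $w$ or the positional biases.

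Put
$$B^k(a)=\sum_b\pi_b\Psi^1_k\big(\bar X^k(a),\bar X^k(b),\bar U^k(a)\big),\qquad K^k(a,b)=\Psi^2_k\big(\bar X^k(a),\bar X^k(b),\bar U^k(a)\big).$$
On $L^2(\pi;\mathbb R^d)$, with norm $\|\cdot\|_\pi$, define the local and nonlocal operators
$$(\mathcal B_kv)(a)=B^k(a)v(a),\qquad(\mathcal K_kv)(a)=\sum_b\pi_bK^k(a,b)v(b).$$
Both have norm at most $\kappa$.

Split the terminal gradient as
$$\nabla\ell(\bar X^N(a),y)=g(a)+\zeta^N(a,y),\qquad\sum_y\Pi(a,y)\zeta^N(a,y)=0.$$
Propagate the centered part locally:
$$\zeta^k(a,y)=(\mathrm{Id}+h_kB^k(a))^\top\zeta^{k+1}(a,y),\qquad \sigma_z^2=\sum_{a,y}\Pi(a,y)|\zeta^0(a,y)|^2.$$
Propagate the conditional mean through the causal cone:
$$u_j^N=w_jg,\qquad u_j^k=(\mathrm{Id}+h_k\mathcal B_k^*)u_j^{k+1}+h_k\mathcal K_k^*\sum_{i\ge j}\omega^k_{ij}u_i^{k+1}.\tag{2.5}$$
The rows of $\omega^k$ sum to one. Averaging (2.5) over $j$ therefore gives exactly the backpropagation rule of (2.4):
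$$\langle u^N\rangle=g,\qquad\langle u^k\rangle=(\mathrm{Id}+h_k\mathcal B_k+h_k\mathcal K_k)^*\langle u^{k+1}\rangle,\qquad\Gamma^k(a)=\pi_a\langle u^k\rangle(a).\tag{2.6}$$

We also need the output of a first-layer head with score matrix $Q$ and identity value map. With $n_a=\mathrm{LN}(e(a))$, its token-level output is
$$\bar A_Q(a,\pi)=\frac{\sum_b\pi_b\exp(n_a\cdot Qn_b)\,n_b}{\sum_b\pi_b\exp(n_a\cdot Qn_b)}.$$
Its actual output at position $i$ is $A_{Q,i}=\bar A_Q\big(a_i,\sum_{l\le i}\omega^0_{il}\delta_{a_l}\big)$.

**Theorem 2.3 (Long-context adjoint).** *Under Assumptions 2.1 and 2.2, for every topic and every position $j$,*
$$\mathbb E\big[|P_j^0|^2\,\big|\,z\big]=\sigma_z^2w_j^2+\|u_j^0\|_\pi^2+O(\Lambda/j).\tag{2.7}$$
*Furthermore,*
$$\mathbb E[\mathcal L\mid z]=\bar R_z+O(\varepsilon_L),\qquad\mathbb E[\nabla_e\mathcal L\mid z]=\Gamma^0+O(\varepsilon_L),\qquad\operatorname{Var}(\nabla_e\mathcal L\mid z)\le\varepsilon_L,\tag{2.8}$$
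*where $\operatorname{Var}$ is the trace of the covariance. Uniformly in $|Q|\le1$,*
$$\mathbb E\big[\langle P^1A_Q^\top\rangle\,\big|\,z\big]=\sum_a\Gamma^1(a)\,\bar A_Q(a,\pi)^\top+O(\varepsilon_L).\tag{2.9}$$

Appendix A contains the proof.

## 3. Gradient Flow and the Square Law

Throughout this section, Assumptions 2.1 and 2.2 and condition (2.3) hold. Put $\sigma^2=\mathbb E\sigma_z^2$.

### 3.1 Excess influence as a gradient energy

**Proposition 3.1 (Two-sided comparison).** *We have $\sigma^2\ge1/C$ and*
$$\mathbb E|\nabla_e\mathcal L|^2-\varepsilon_L\ \le\ \|I-\sigma^2w^2\|_1\ \le\ C\,\mathbb E|\nabla_e\mathcal L|^2+\varepsilon_L.\tag{3.1}$$
*For every $0\le k\le N$,*
$$\|m-m^w\|_1\le C\,\mathbb E|\Gamma^k|^2+\varepsilon_L.\tag{3.2}$$

At a stationary point of $R$, the quantity $\mathbb E|\nabla_e\mathcal L|^2$ is a variance. By (2.8), all but $\varepsilon_L$ of it is variance between topics.

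*Proof.* Averaging (2.7) over topics and positions gives
$$\|I-\sigma^2w^2\|_1=\mathbb E\big\langle\|u^0\|_\pi^2\big\rangle+O(\varepsilon_L).\tag{3.3}$$
By Hardy's inequality, each $\omega^k$ has norm at most $C$ on $\ell^2$. One step of (2.5) thus multiplies $\langle\|u\|_\pi^2\rangle^{1/2}$ by at most $1+Ch_k$. Hence $\langle\|u^0\|_\pi^2\rangle\le C\|g\|_\pi^2$.

By (2.3), each factor in (2.6) has an inverse of norm at most $e^{4\kappa h_k}$. Since $\pi_a\ge\pi_0$, it follows that $\|g\|_\pi\le C\|\langle u^k\rangle\|_\pi\le C|\Gamma^k|$. Together with Jensen's inequality, this yields
$$|\Gamma^0|^2\le\|\langle u^0\rangle\|_\pi^2\le\big\langle\|u^0\|_\pi^2\big\rangle\le C|\Gamma^k|^2.\tag{3.4}$$
Since $|\Gamma^0|\le C$, (2.8) gives $\mathbb E|\nabla_e\mathcal L|^2=\mathbb E|\Gamma^0|^2+O(\varepsilon_L)$. This proves (3.1).

If $W_y$ denotes a column of $W$, then $\zeta^N(a,y)-\zeta^N(a,y')=W_{y'}-W_y$. Therefore $\sum_{a,y}\Pi(a,y)|\zeta^N(a,y)|^2\ge\pi_0/(2C_0^2)$. The local propagators obey the same inverse bounds, so $\sigma_z^2\ge1/C$.

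Finally, nonnegative sequences satisfy
$$\Big\|\frac f{\langle f\rangle}-\frac{f'}{\langle f'\rangle}\Big\|_1\le\frac{2\|f-f'\|_1}{\langle f'\rangle}.$$
Take $f=I$ and $f'=\sigma^2w^2$. Since $\langle w^2\rangle\ge1$, (3.3) and (3.4) give (3.2). ∎

### 3.2 Training on a single source

**Theorem 3.2 (Square law).** *For a single source,*
$$\|m-m^w\|_1\le C|\nabla_eR|^2+\varepsilon_L.\tag{3.5}$$
*If $\nabla_eR=0$, then $|I_j-\sigma^2w_j^2|\le\Lambda/j$ at every position.*

*Let $\vartheta_s$ be the gradient flow of $R$ in any set of parameters that includes $e$. If the weights remain admissible on $[0,S]$, then*
$$\frac1S\int_0^S\|m_s-m^w\|_1\,ds\le\frac{CR(\vartheta_0)}S+\varepsilon_L.\tag{3.6}$$
*If the trajectory is admissible and bounded for all time, then $\limsup_{s\to\infty}\|m_s-m^w\|_1\le\varepsilon_L$.*

*Proof.* By (2.8), $\Gamma^0=\nabla_eR+O(\varepsilon_L)$, so (3.2) gives (3.5). If $\nabla_eR=0$, then (3.4) gives $\|u_j^0\|_\pi^2\le CL\varepsilon_L^2\le\Lambda/j$. The pointwise claim follows from (2.7).

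Along the flow, $\frac d{ds}R\le-|\nabla_eR|^2$ and $R\ge0$. Thus $\int_0^S|\nabla_eR|^2ds\le R(\vartheta_0)$, which proves (3.6). On a bounded trajectory, $s\mapsto\nabla_eR(\vartheta_s)$ is Lipschitz, because $R$ is $C^2$. Being square integrable, it tends to zero. ∎

**Remark (Scope of the flow estimate).** The proof of (3.6) uses only admissibility and the dissipation inequality. Both are automatic if only $e$ is trained, or if the other parameters follow projected gradient flow in a closed convex admissible set. No convergence to a minimizer is required.

**Remark (Uniform teacher forcing).** The Lost-in-the-Middle gap $\Delta_\delta$ of [10] is the smaller of the two boundary averages of $m$, over regions of relative length $\delta$, minus the middle average. It satisfies $|\Delta_\delta|\le C_\delta\|m-1\|_1$. For $w\equiv1$, the gap is therefore $L^{-1+o(1)}$ at every admissible stationary point. Any order-one primacy left there is confined to the first $L^{o(1)}$ tokens.

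### 3.3 Frozen embeddings and topics inferred from context

We now treat the embeddings as fixed data, as in [10], and allow many topics. The network can then use its context to infer the topic.

Call the mixture *identifiable* if $\Pi^z$ is a measurable function of $\pi^z$. Examples are mixtures of i.i.d. token sources with next-token labels, and finite mixtures with distinct token frequencies.

Call the table *generic* if the $|\mathcal A|^2$ products $n_a^{(1)}n_b^{(2)}$ of first and second coordinates are linearly independent over $\mathbb Q$. For $d\ge3$, unit gain and zero shift, almost every $e$ is generic. Indeed, the pairs $(n_a^{(1)},n_a^{(2)})$ vary independently over a neighborhood of the origin. Each nontrivial rational relation therefore holds only on the zero set of a nonzero real-analytic function of $e$.

**Lemma 3.3 (Heads detect every function of the token frequencies).** *Let the table be generic, and let $f_a(z)$ be bounded measurable real functions. If*
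$$\mathbb E\sum_af_a(z)\,\bar A_Q(a,\pi^z)=0\qquad\text{for all }|Q|\le1,$$
*then $\mathbb E[f_a\mid\pi^z]=0$ for every $a$.*

*Proof.* Let $Q$ have the single nonzero entry $Q_{12}=t$. The scores are $ts_{ab}$, with $s_{ab}=n_a^{(1)}n_b^{(2)}$. For $t$ in a thin complex strip around $\mathbb R$, the real parts of the denominators are locally bounded below by a positive constant independent of $\pi$. The expectation is thus analytic in $t$, and it vanishes for all real $t$.

For each $a$, let $b_a$ be the unique maximizer of $s_{ab}$. For $b\ne b_a$, put $r_{ab}=\pi_b/\pi_{b_a}\in[\pi_0,1/\pi_0]$ and $\delta_{ab}=s_{ab_a}-s_{ab}>0$. For large $t$, expansion of the denominator gives
$$\bar A_Q(a,\pi)=n_{b_a}+\sum_{\mu\ne0}c_{a,\mu}\,r_a^\mu\exp(-t\,\mu\cdot\delta_a),\qquad c_{a,\mu}=(-1)^{|\mu|-1}\frac{(|\mu|-1)!}{\mu!}\sum_b\mu_b(n_b-n_{b_a}).$$
Here $\mu$ runs over multi-indices on $\mathcal A\setminus\{b_a\}$, and $|\mu|=\sum_b\mu_b$. The series converges absolutely and uniformly in $z$.

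Each $c_{a,\mu}$ is nonzero, because the second coordinate of $\sum_b\mu_b(n_b-n_{b_a})$, multiplied by $n_a^{(1)}$, equals $-\mu\cdot\delta_a<0$. By genericity, the positive exponents $\mu\cdot\delta_a$ are distinct for distinct pairs $(a,\mu)$. Only finitely many lie below any given bound. Letting $t\to\infty$ and removing leading terms one at a time gives
$$\mathbb E[f_a\,r_a^\mu]=0\qquad\text{for all }a\text{ and all }\mu\ne0.$$
Fix $b\ne b_a$. Then $f_ar_{ab}$ is orthogonal to every polynomial in the bounded vector $r_a$, which determines $\pi$. By density of polynomials, $r_{ab}\,\mathbb E[f_a\mid\pi]=0$. Since $r_{ab}>0$, the lemma follows. ∎

Put $\mathsf G(Q)=\mathbb E\langle P^1A_Q^\top\rangle$. A first-layer head with value–output matrix $V$ adds $h_0VA_{Q,i}$ to $X_i^1$, so $\nabla_VR=h_0\mathsf G(Q)$. This holds both for an existing head and for a new head added with $V=0$.

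**Theorem 3.4 (Square law for identifiable mixtures).** *Fix an identifiable mixture and a generic table $(n_a)$.*

1. *There is a nondecreasing function $\varpi$ with $\varpi(0+)=0$, independent of $L$, $M$ and the admissible weights, such that*
$$\|m-m^w\|_1\le\varpi\Big(\sup_{|Q|\le1}|\mathsf G(Q)|+\varepsilon_L\Big)+\varepsilon_L.$$
2. *Suppose there are $n$ topics, and put $H=n|\mathcal A|$. For almost every choice of $Q_1,\dots,Q_H$ in the unit ball, there is a constant $C'$, independent of $L$, $M$ and the admissible weights, such that*
$$\|m-m^w\|_1\le C'\Big(\sum_{r=1}^H|\mathsf G(Q_r)|^2+\varepsilon_L\Big).$$

*In case 2, suppose the first sublayer contains heads with these frozen score matrices, and $h_0>0$. Then any admissible gradient flow that trains their value–output matrices and keeps $(n_a)$ fixed satisfies (3.6), with right side $C'R(\vartheta_0)/(h_0^2S)+C'\varepsilon_L$.*

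*Proof.* Apply the discrete Gronwall inequality forward in (2.4) and backward in (2.6). It shows that $\Pi\mapsto\Gamma^1$ is bounded and Lipschitz on $\{\Pi\ge\pi_0\}$, with constants $C$. The family $\mathcal F$ of all maps with these bounds is compact in the uniform norm. On it, consider the continuous seminorm
$$\mathsf N(\Gamma)=\sup_{|Q|\le1}\Big|\mathbb E\sum_a\Gamma(\Pi^z)(a)\,\bar A_Q(a,\pi^z)^\top\Big|.$$
By identifiability and Lemma 3.3, applied to each coordinate, $\mathsf N(\Gamma)=0$ implies $\Gamma(\Pi^z)=0$ almost surely. Compactness then gives
$$\sup\big\{\mathbb E|\Gamma(\Pi^z)|^2:\ \Gamma\in\mathcal F,\ \mathsf N(\Gamma)\le t\big\}\longrightarrow0\qquad\text{as }t\downarrow0.$$
Part 1 follows from (2.9) and from (3.2) with $k=1$.

For part 2, the real functions of $(a,\pi^z)$ form a space of dimension at most $H$. On it, the maps $T_Qf=\mathbb E\sum_af_a\bar A_Q(a,\pi^z)$ have trivial common kernel by Lemma 3.3. Some $H$ of them therefore have trivial common kernel. The real-analytic function $\det\sum_rT_{Q_r}^*T_{Q_r}$ is thus not identically zero, so it is nonzero almost everywhere. At such a point,
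$$\mathbb E\sum_af_a^2\le C'\sum_r|T_{Q_r}f|^2.$$
Apply this to the coordinates of $\Gamma^1$, and use (2.9) and (3.2). The last assertion follows by integrating $\frac d{ds}R\le-h_0^2\sum_r|\mathsf G(Q_r)|^2$. ∎

### 3.4 The response map of positional reweighting

Algorithm 2 of [10] seeks a target density $\nu$ through the normalized update $w\leftarrow w\exp(\eta_w(\nu-m))$. Its behavior depends on the response map $\mathcal M(w)$, the density obtained after training with weights $w$, which is left undetermined there.

For a single source and training to an admissible stationary point, Theorem 3.2 gives
$$\|\mathcal M(w)-w^2/\langle w^2\rangle\|_1\le\varepsilon_L.$$
Any bounded target is therefore reached in one training stage, up to $\varepsilon_L$, by taking $w=\sqrt\nu/\langle\sqrt\nu\rangle$. For the limiting response map and $\nu\equiv1$, the update linearizes at $w\equiv1$ to multiplication by $1-2\eta_w$. It is locally stable for $0<\eta_w<1$ and unstable for $\eta_w>1$.

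This control should not be mistaken for a change in the predictor. Since $\Gamma^0$ does not depend on $w$, (3.2) shows that a network trained with $w$ and evaluated with other admissible weights $w'$ has density within $\varepsilon_L$ of $m^{w'}$. Bounded reweighting moves the diagnostic by order one, while by (2.8) it moves the risk by at most $\varepsilon_L$.

## 4. Surviving Profiles and Explicit Counterexamples

In this section $w\equiv1$ and $\omega^k_{il}=1/i$. Condition (2.3) is imposed only where stated.

### 4.1 Classification at fixed depth

**Theorem 4.1 (Polynomial profiles).**

1. *For every admissible $M$-layer network and every mixture satisfying Assumption 2.2, there is a polynomial $\mathcal I$ of degree at most $2M$, independent of $L$, with $\mathcal I\ge\sigma^2$ on $\mathbb R$ and*
$$I_j=\mathcal I(\log(L/j))+O_M(\Lambda/j).$$
*In particular, $I_{\lceil pL\rceil}\to\mathcal I(\log(1/p))$ in $L^1(0,1)$.*
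2. *Every polynomial of degree at most $2M$ that is strictly positive on $\mathbb R$ arises in this way, up to a constant factor. One can take $d=4$, next-token prediction on a mixture of two binary Markov chains, and a network that globally minimizes the long-context risk among networks of all sizes.*

*Proof.* (1) Only the $M$ attention sublayers can have $\mathcal K_k\ne0$. Expanding (2.5) gives
$$u_j^0=\sum_{n=0}^M\big((\mathsf H^\top)^n\mathbf 1\big)_j\,g_n,$$
with bounded $g_n$ that do not depend on $L$. Moreover,
$$\big((\mathsf H^\top)^n\mathbf 1\big)_j=\sum_{j\le i_1\le\dots\le i_n\le L}\frac1{i_1\cdots i_n}=\frac{\log^n(L/j)}{n!}+O_n\Big(\frac{\log^nL}j\Big).$$
Indeed, tuples with a repeated index contribute only to the error, and $\sum_{i=j}^L1/i=\log(L/j)+O(1/j)$. By (2.7), we may take
$$\mathcal I(t)=\sigma^2+\mathbb E\Big\|\sum_{n=0}^M\frac{t^n}{n!}g_n\Big\|_\pi^2.$$
The $L^1$ limit follows by dominated convergence.

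(2) *Data.* Let $\mathcal A=\mathcal Y=\{\pm1\}$ and $y_i=a_{i+1}$. Take equiprobable topics $z=\pm1$, with transition probabilities $(1+z\rho ay)/2$ from $a$ to $y$, where $0<\rho<1$. Both chains have uniform token frequencies, so every token-level network makes the same prediction on both. Averaged over topics, $y$ is uniform given $a$. The long-context risk is therefore at least $\log2$, with equality for zero logits.

*Network.* Choose orthonormal vectors $f_0,f_1,f_2\in\mathbb R^4$ orthogonal to $\mathbf 1$. Identify $E=\operatorname{span}(f_1,f_2)$ with $\mathbb C$, with $f_1=1$. Take $e(a)=af_0$, readout columns $W_y=yf_1$, zero feed-forward blocks, and normalization with unit gain and zero shift. With $\lambda=(1/4+\eta_{\rm LN})^{-1/2}$,
$$\mathrm{LN}(af_0)=\lambda af_0,\qquad\operatorname{Proj}_E\,D\mathrm{LN}(af_0)=\lambda\operatorname{Proj}_E.$$

Let $c_1,\dots,c_M\in\mathbb C$. Give layer $r$ one head with score matrix $\lambda^{-2}f_0f_0^\top$. Choose its step $h$ and value–output matrix $V$ so that $h\lambda\tanh(1)V^\top$ is projection onto $E$ followed by multiplication by $c_r$. This network is admissible for some $C_0$. All values vanish on the embeddings, so the states never move and the logits are zero. The network is thus a global minimizer.

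*Profile.* Since the values vanish, derivatives of the scores contribute nothing. Hence $B^k=0$, and in an attention sublayer
$$K^k(a,b)=\frac{\exp(ab)}{\cosh1}\,\lambda V.$$
On functions $a\mapsto av$ with $v\in E$, the operator $h\mathcal K^*$ of layer $r$ is therefore multiplication by $c_r$.

The terminal gradient is $-yf_1$. Thus $g(a)=-z\rho af_1$ and $\sigma^2=1-\rho^2$. Writing $\prod_r(1+c_rx)=\sum_nq_nx^n$, we obtain
$$\mathcal I(t)=1-\rho^2+\rho^2|q(t)|^2,\qquad q(t)=\sum_n\frac{q_nt^n}{n!}.\tag{4.1}$$
By factoring $\sum_nq_nx^n$, we can obtain every complex polynomial $q$ of degree at most $M$ with $q(0)=1$.

Now normalize the desired polynomial so that $\mathcal I(0)=1$, and choose $\rho$ with $1-\rho^2<\min\mathcal I$. Then $(\mathcal I-1+\rho^2)/\rho^2$ is strictly positive and equals one at zero. Selecting one root from each conjugate pair writes it as $|q|^2$ with $q(0)=1$. ∎

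**Remark (A U-shape at a global minimizer).** Take $M=1$ and $c_1=-c$ with $0<c<1$. The limiting profile is $1-\rho^2+\rho^2(1+c\log p)^2$. As $\delta\downarrow0$, its left, middle and right averages tend to
$$\infty,\qquad1-2\rho^2c(1-c),\qquad1.$$
So Lost-in-the-Middle holds for small $\delta$, although the terminal adjoint energy is exactly uniform. Recency does not require a right-biased readout.

For small $c$, the example satisfies (2.3). Since $\Gamma^k$ is odd in $z$, both $|\nabla_eR|$ and $\sup_{|Q|\le1}|\mathsf G(Q)|$ are at most $\varepsilon_L$. In particular, (3.5) cannot hold for arbitrary mixtures.

### 4.2 Sharpness of the square law

**Proposition 4.2.** *In (3.5), the exponent $2$ cannot be increased, and $\varepsilon_L$ cannot be replaced by $o(L^{-1}\log L)$.*

*Proof.* Use the network above with $M=1$ and a fixed $c_1=c>0$, small enough for (2.3). Keep only the topic $z=1$. The assumptions hold uniformly for $\rho\le1/2$. As $L\to\infty$, (2.6) and (2.8) give $|\nabla_eR|\to\rho(1+c)/\sqrt2$. By (4.1), the limiting profile is $1+\rho^2(2ct+c^2t^2)$, with $t=\log(1/p)$. After normalization, its distance from the constant density is of order $\rho^2$. Letting $\rho\downarrow0$ proves the first claim.

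For the second, take independent uniform tokens and zero scores, with $h\lambda V=c\operatorname{Proj}_E$. Zero logits are now Bayes optimal, so $\nabla_eR=0$ for every $L$. Direct differentiation gives
$$P_j^0=-\Big(y_j+c\sum_{i\ge j}\frac{y_i}i\Big)f_1,\qquad I_j=1+\frac{2c}j+c^2\sum_{i=j}^L\frac1{i^2}.$$
Thus $\langle I\rangle\ge1+2cL^{-1}\log L$, whereas $I_j\le1+C/L$ for $j\ge L/2$. Hence $\|m-1\|_1\ge c'L^{-1}\log L$ for some $c'>0$ and all large $L$. ∎

## 5. Conclusion and limitations

On a single mixing source, admissible gradient flow drives the influence density to the normalized square of the loss weights, up to $L^{-1+o(1)}$. On mixtures, the excess energy at a stationary point measures how much the topics disagree about the gradient. Identifiability allows first-layer heads to remove this excess. In its absence, every strictly positive polynomial profile can survive at a global minimizer.

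A flat density does not imply position-independent retrieval. The second network in Proposition 4.2 has an asymptotically flat density, yet its Jacobian on $E$ is still $\mathrm{Id}+c\mathsf H$. Our results are therefore consistent with the persistent Jacobian bias observed in [6].

The theorems concern bounded weights and long contexts, and their constants can be very large. In this regime the network uses its context only through token frequencies, to leading order. Like [10], we assume the weight bounds and do not prove that unconstrained training preserves them. Scores growing with $L$, rotary or additive position embeddings, interleaved sliding windows, and last-token losses are not covered.

## Appendix A. Proof of the Long-Context Adjoint Theorem

Fix a topic. All expectations below are conditional on it. The factor $\Lambda$ is enlarged only a bounded number of times, never once per layer. We write $i\vee n=\max(i,n)$ and repeatedly use
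$$\frac1i\sum_{l\le i}\frac1{l\vee n}\le\frac{1+\log L}{i\vee n},\qquad\sum_{i=j}^L\frac1i\le1+\log L.\tag{A.1}$$

**Lemma A.1 (Causal Gronwall estimate).** *Let $\mathsf S$ be $\mathsf H$ or $\mathsf H^\top$, and fix $1\le n\le L$ and $A\ge0$. Suppose nonnegative sequences satisfy $D_i^0\le A/(i\vee n)$ and*
$$D_i^{k+1}\le D_i^k+Ch_k\Big(D_i^k+(\mathsf SD^k)_i+\frac A{i\vee n}\Big).$$
*Then $D_i^k\le\Lambda A/(i\vee n)$ for all $k$. The same holds with the layers in reverse order.*

*Proof.* Put $\alpha=(\log L)^{-1/2}<1$. Take $v_i=(i\vee n)^{\alpha-1}$ if $\mathsf S=\mathsf H$, and $v_i=(L/i)^\alpha/(i\vee n)$ if $\mathsf S=\mathsf H^\top$. Integral comparison gives, in both cases,
$$\mathsf Sv\le\frac2\alpha v,\qquad\frac1{i\vee n}\le v_i\le\frac{L^\alpha}{i\vee n}.$$
The quantity $A+\max_iD_i^k/v_i$ starts at no more than $2A$ and grows by a factor at most $1+3Ch_k/\alpha$ per step. Both $L^\alpha$ and $\exp(3CC_0/\alpha)$ have the form $\Lambda$. ∎

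Call a vector-valued function $F$ on $(\mathcal A\times\mathcal Y)^L$ *$j$-diffuse* if, for every $n$, changing only $\xi_n$ changes $F$ by at most $\Lambda/(j\vee n)$. An $i$-diffuse function is also $j$-diffuse for $j\le i$.

**Lemma A.2 (Factorization).** *Let $F$ be $j$-diffuse. Let $\psi$ have first and second derivatives bounded by $\Lambda$ on the convex hull of the range of $F$. Then $\operatorname{Var}F\le\Lambda/j$, and for every $i$ and $(b,y)$,*
$$\mathbb E\big[\mathbf 1_{\xi_i=(b,y)}\,\psi(F)\big]=\Pi(b,y)\,\psi(\mathbb EF)+O(\Lambda/j).$$

*Proof.* For a function $G$, let $\Delta_nG=\mathbb E[G\mid\xi_1,\dots,\xi_n]-\mathbb E[G\mid\xi_1,\dots,\xi_{n-1}]$. Suppose changing coordinate $l$ changes $G$ by at most $c_l$. Coupling the futures of two histories that differ only at $n$ gives
$$|\Delta_nG|\le\sum_{t\ge0}\gamma_tc_{n+t}.$$
In particular, $|\Delta_nF|\le\Lambda/(j\vee n)$. Orthogonality of martingale differences yields
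$$\operatorname{Var}F\le\Lambda\sum_n(j\vee n)^{-2}\le\Lambda/j.$$
By Taylor's formula, $\mathbb E\psi(F)=\psi(\mathbb EF)+O(\Lambda/j)$.

The same coupling bound gives $|\Delta_n\psi(F)|\le\Lambda/j$ and $\sum_n\|\Delta_n\mathbf 1_{\xi_i=(b,y)}\|_\infty\le\tau$. By orthogonality again, the covariance of the indicator and $\psi(F)$ is $O(\Lambda/j)$. ∎

*Proof of Theorem 2.3.*

**Step 1: test tokens.** At each position, we follow every possible token through the true context. Put $X_i^0(a)=e(a)$ and
$$U_i^k(a)=\sum_{l\le i}\omega^k_{il}\,\phi_k\big(X_i^k(a),X_l^k(a_l)\big),\qquad X_i^{k+1}(a)=X_i^k(a)+h_k\Phi_k(U_i^k(a)).$$
Put $P_j^N(a,y)=w_j\nabla\ell(X_j^N(a),y)$ and
$$\begin{aligned}P_j^k(a,y)={}&P_j^{k+1}(a,y)+h_k\sum_{l\le j}\omega^k_{jl}\,\Psi_k^1\big(X_j^k(a),X_l^k(a_l),U_j^k(a)\big)^{\!\top}P_j^{k+1}(a,y)\\&+h_k\sum_{i\ge j}\omega^k_{ij}\,\Psi_k^2\big(X_i^k(a_i),X_j^k(a),U_i^k(a_i)\big)^{\!\top}P_i^{k+1}(\xi_i).\end{aligned}\tag{A.2}$$
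By (2.1) and the chain rule, the true state is $X_i^k(a_i)$ and the true adjoint is $P_j^k(\xi_j)$. Lemma A.1, with $\mathsf S=\mathsf H^\top$, $n=L$ and $A=CL$, gives $|P_j^k(a,y)|\le\Lambda$ for every data sequence.

**Step 2: the test variables are diffuse.** Change only $\xi_n$, and let $D_i^k$ be the largest change of $X_i^k(a)$ over $a$. The change of $U_i^k(a)$ is at most
$$C\big(D_i^k+(\mathsf HD^k)_i+\mathbf 1_{n\le i}/i\big).$$
Since $D^0=0$, Lemma A.1 and (A.1) show that $X_i^k(a)$ and $U_i^k(a)$ are $i$-diffuse.

Now let $D_j^k$ be the largest change of $P_j^k(a,y)$ over $(a,y)$. Then $D_j^N\le\Lambda/(j\vee n)$. In (A.2), the terms $l=n$ and $i=n$, when present, have size at most $h_k\Lambda/(j\vee n)$. In the other terms, $\Psi^1_k$ changes by at most $\Lambda/(l\vee n)$ and $\Psi^2_k$ by at most $\Lambda/(j\vee n)$. By (A.1),
$$D_j^k\le D_j^{k+1}+Ch_k\Big(D_j^{k+1}+(\mathsf H^\top D^{k+1})_j+\frac\Lambda{j\vee n}\Big).\tag{A.3}$$
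Lemma A.1 shows that $P_j^k(a,y)$ is $j$-diffuse.

**Step 3: forward means.** Put $D_i^k=\max_a|\mathbb EX_i^k(a)-\bar X^k(a)|$. For $l\le i$, the pair $(X_i^k(a),X_l^k(b))$ is $l$-diffuse. Summing Lemma A.2 over the values of $\xi_l$ gives
$$\mathbb E\,\phi_k\big(X_i^k(a),X_l^k(a_l)\big)=\sum_b\pi_b\,\phi_k\big(\mathbb EX_i^k(a),\mathbb EX_l^k(b)\big)+O(\Lambda/l).$$
Since the rows of $\omega^k$ sum to one,
$$|\mathbb EU_i^k(a)-\bar U^k(a)|\le C\big(D_i^k+(\mathsf HD^k)_i\big)+\Lambda/i.$$
Lemma A.2 also gives $\mathbb E\Phi_k(U_i^k(a))=\Phi_k(\mathbb EU_i^k(a))+O(\Lambda/i)$. Lemma A.1 with $n=1$ now yields
$$\mathbb EX_i^k(a)=\bar X^k(a)+O(\Lambda/i),\qquad\mathbb EU_i^k(a)=\bar U^k(a)+O(\Lambda/i).\tag{A.4}$$

**Step 4: backward means.** Define $\bar P_j^N(a,y)=w_j\nabla\ell(\bar X^N(a),y)$ and
$$\bar P_j^k(a,y)=(\mathrm{Id}+h_kB^k(a))^\top\bar P_j^{k+1}(a,y)+h_k\sum_{i\ge j}\omega^k_{ij}\sum_{b,y'}\Pi(b,y')K^k(b,a)^\top\bar P_i^{k+1}(b,y').\tag{A.5}$$
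Take expectations in (A.2), splitting the first sum according to $\xi_l$ and the second according to $\xi_i$. The arguments are then $l$-diffuse in the first sum and $j$-diffuse in the second. By Lemma A.2 and (A.4), we may replace the indicators by their probabilities, the forward variables by their token-level values, and the adjoints by their means. The errors are $O(\Lambda/l)$ and $O(\Lambda/j)$ per summand, before weighting by $\omega^k$.

By (A.1), the means $\mathbb EP_j^k(a,y)$ therefore satisfy (A.5) with error $O(h_k\Lambda/j)$. Their terminal error is $O(\Lambda/j)$. The distance $\max_{a,y}|\mathbb EP_j^k(a,y)-\bar P_j^k(a,y)|$ thus obeys (A.3) with $n=1$, and
$$\mathbb EP_j^k(a,y)=\bar P_j^k(a,y)+O(\Lambda/j).\tag{A.6}$$

Multiplication by a matrix depending only on $a$ preserves the identity $\sum_y\Pi(a,y)\zeta^k(a,y)=0$. The centered part therefore never enters the last sum of (A.5). Comparison with (2.5) gives the exact solution
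$$\bar P_j^k(a,y)=w_j\zeta^k(a,y)+u_j^k(a).\tag{A.7}$$
Its two terms are orthogonal in $L^2(\Pi)$.

**Step 5: conclusion.** Apply Lemma A.2 at site $j$, with $F=P_j^0(a,y)$ and $\psi=|\cdot|^2$. By (A.6),
$$\mathbb E|P_j^0(\xi_j)|^2=\sum_{a,y}\Pi(a,y)|\bar P_j^0(a,y)|^2+O(\Lambda/j).$$
With (A.7), this is (2.7). Taking $F=X_j^N(a)$ and $\psi=\ell(\cdot,y)$, and averaging over $j$ with weights $w_j$, gives the first estimate in (2.8).

Next,
$$\nabla_{e(a)}\mathcal L=\frac1L\sum_j\mathbf 1_{a_j=a}\,P_j^0(\xi_j).$$
By Lemma A.2, (A.6) and (A.7), its mean is $\pi_a\langle u^0\rangle(a)+O(\varepsilon_L)$, and (2.6) identifies the main term with $\Gamma^0(a)$. Changing $\xi_n$ changes this gradient by at most $L^{-1}\big(\Lambda+\sum_j\Lambda/(j\vee n)\big)\le\Lambda/L$. It is therefore $L$-diffuse, which gives the variance bound in (2.8).

Finally, add a head with score matrix $Q$ and zero output matrix to sublayer $0$. The states and adjoints do not change, and $A_{Q,j}$ becomes a smooth function of $U_j^0(a_j)$. Apply Lemma A.2 at site $j$ to $F=(P_j^1(a,y),U_j^0(a))$, use (A.4), (A.6) and (A.7), and average over $j$. The centered term drops out, and (2.6) gives (2.9). ∎
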